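# Minimax-Optimal Semi-supervised Vertex Hunting by Profile Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised vertex hunting asks for the $K$ vertices of a simplex in $\mathbb R^d$, given $n$ noisy points of which $N$ carry labels that reveal their barycentric coordinates up to an unknown diagonal scaling. For $d=K$ and noise level $\sigma$, Jiang and Ke (2025) proved an error bound of order $\sigma N^{-1/2}K^{5/4}\sqrt{\log n}\,(\sqrt K+\log n)^{1/2}$. We show that every stationary point of a profile least squares loss attains the rate $\sigma\sqrt{K(d+\log n)/N}$, and that this rate is minimax optimal even when the scaling is known. The gain is a factor of order at least $\sqrt{K\log n}$. Our conditions are also weaker. The earlier eigenvalue condition forces $K$ to be bounded, whereas ours holds for any $K$ once there are order $K\log n$ Dirichlet labels. Our error bound extends to all label configurations that identify the simplex. When the scaling is also identifiable and the noise is small, we sharpen it to match a local minimax lower bound.

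## 1 Introduction

Several latent variable models lead to a point cloud that lies near a simplex. This happens for the normalized spectral embedding of a network with mixed memberships [9], and for that of a text corpus with several topics [13]. Locating the vertices, known as vertex hunting (VH), is then the central step in fitting the model. Sometimes the memberships of a few nodes or words are known in advance, and one would like to know how much they help.

Jiang and Ke [8] formalized this question as *semi-supervised vertex hunting (SSVH)*. There are unknown vertices $v_1,\dots,v_K\in\mathbb R^d$, with $K\ge2$, and the data are

$$x_i=r_i+\epsilon_i,\qquad r_i=\sum_{k=1}^K w_i(k)v_k,\qquad 1\le i\le n,\tag{1}$$

where each $w_i$ is a probability vector. For $i$ in a set $S$ of size $N$, one also observes a probability vector $\pi_i$ such that

$$w_i=(b\circ\pi_i)/(b'\pi_i)\qquad\text{for some unknown } b\in(0,\infty)^K.\tag{2}$$

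Here $\circ$ denotes the entrywise product.

Unsupervised methods need geometric conditions on the cloud. Successive projection [2], analyzed in [4, 10], needs a point at each vertex, and the minimum volume approach [3] needs the smallest enclosing simplex to be the true one. Jiang and Ke showed that labels remove these needs. They estimate $b$ by an eigenvector of a matrix built from one test vector $\alpha\in\mathbb R^N$, and then obtain the vertices by regression. To our knowledge, theirs is the best available error bound for (1)–(2). It has no accompanying lower bound, and it rests on an eigenvalue condition involving $\alpha$. They also raised the question of finding a loss in $b$ and the vertices that is both tractable and provably accurate.

We show that the squared loss has both properties. After the vertices are profiled out, it is a nonconvex function of $K$ variables. However, its derivative in the direction of the true $b$ has an exact expression, which forces every stationary point to be accurate. Two further facts give the sharp rate. The noise terms in this expression factor through a linear map on $\mathbb R^K$, so their complexity is of order $K$ rather than $Kd$, for any labels. Also, the term quadratic in the noise has a trace-free coefficient matrix, so it creates no bias.

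Several ingredients have precedents. Profiling out linear parameters is the variable projection method of Golub and Pereyra [5], and [12, 16] give recent local analyses of it in other models. The map $\pi_i\mapsto r_i$ is projective. Fitting such maps is classical in computer vision, where [11] exploits quasi-convexity of the maximum residual and [7] tests a given least squares solution for global optimality. Our noiseless gradient identity is a profiled analogue of one used by Hardt, Ma and Recht [6] for rational transfer functions. Statistical guarantees for all stationary points are in the spirit of [15].

Our contributions are as follows.

- *Methodology*: We give an SSVH algorithm that works from any starting point, and a necessary and sufficient condition for the labeled points to identify the simplex.
- *Theory*: We prove an error bound under that condition. In the setting of [8], it improves their main theorem to the minimax rate. For small noise, we also determine the cost of not knowing $b$.
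- *Application*: We verify our conditions for Dirichlet labels, with $K$ growing and $N$ nearly linear in $K$.

**Notations**: The matrices $X,R,Z,W,\Pi$ have rows $x_i',r_i',\epsilon_i',w_i',\pi_i'$ for $i\in S$, and $V$ has rows $v_k'$. Thus $X=R+Z$ and $R=WV$. For a matrix $A$, we write $\|A\|$ for the spectral norm, $\lambda_k(A)$ for the $k$th largest singular value, $A^+$ for the pseudo-inverse, and $\bar A$ for $A$ with its mean row subtracted from every row. The inner product $\langle\cdot,\cdot\rangle$ is that of the Frobenius norm $\|\cdot\|_F$. We put $D_y=\mathrm{diag}(y)$ and $|u|=\min_{x\in\mathbb R}\|u-x\mathbf 1\|_\infty$, and divide vectors entrywise. The constants $C,c>0$ depend only on $\kappa$ (defined below) and on the constants $c_j$ in the relevant hypotheses.

## 2 Method for Semi-supervised Vertex Hunting

Assume that $\Pi$ has rank $K$. For a positive vector $\beta$, let $W_\beta=D_{\Pi\beta}^{-1}\Pi D_\beta$. Let $P_\beta$ be the orthogonal projection onto its column space, and put $H_\beta=I_N-P_\beta$. Then $W_b=W$, and we abbreviate $P=P_b$ and $H=H_b$. The profile loss is

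$$L(\beta)=\min_{U}\tfrac12\|X-W_\beta U\|_F^2=\tfrac12\|H_\beta X\|_F^2.$$

Fix a direction $v$ and put $f=\Pi v/\Pi\beta$. Along $v$, the matrix $A=D_{\Pi\beta}^{-1}\Pi$ has derivative $-D_fA$. Differentiating $P_\beta=A(A'A)^{-1}A'$ gives

$$\partial_vP_\beta=-H_\beta D_fP_\beta-P_\beta D_fH_\beta,\qquad \langle\nabla L(\beta),v\rangle=\langle H_\beta X,D_fP_\beta X\rangle.\tag{3}$$

In particular, $\langle\nabla L(\beta),\beta\rangle=0$.

### 2.1 The oracle case

Suppose first that $X=R$.

**Theorem 2.1 (No spurious stationary points).** *Let $h=\Pi b/\Pi\beta$. For every positive $\beta$,*
$$\langle\nabla L(\beta),\beta-b\rangle=\langle H_\beta R,D_hH_\beta R\rangle\ge2\big(\min_ih_i\big)L(\beta).$$

*Proof.* The columns of $D_hR=D_{\Pi\beta}^{-1}\Pi D_bV$ lie in the range of $P_\beta$. Hence $H_\beta D_hR=0$, that is, $H_\beta D_hP_\beta R=-H_\beta D_hH_\beta R$. Now apply (3) with $v=b$. ∎

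At $\beta=\mathbf 1$, the relation $H_\beta D_hR=0$ is the observation behind [8, Theorem 2.1].

Every stationary point therefore fits the data exactly. To decide when an exact fit recovers $V$, define two linear maps on $\mathbb R^K$:

$$J(u)=HD_{Wu}R,\qquad T(u)=W^+D_{Wu}R-D_uV.\tag{4}$$

Both vanish at $u=\mathbf 1$. Replacing $b$ by $b\circ(\mathbf 1+u)$ changes $R$ by $-WT(u)-J(u)$ to first order. Moving the vertices by $T(u)$ cancels the first part, so only $J(u)$ can be detected.

**Theorem 2.2 (Uniqueness).** *The pair $(\Pi,R)$ determines $V$ if and only if $\ker J\subset\ker T$. It determines $b$ up to scale if and only if $\ker J$ is spanned by $\mathbf 1$.*

### 2.2 The real case

With noise, we restrict $\beta$ to the box $\mathcal B=[1,\kappa]^K$, where $\kappa\ge2$. For $\eta\ge0$, call $\hat b\in\mathcal B$ *$\eta$-stationary* if

$$\langle\nabla L(\hat b),\hat b-\beta\rangle\le\eta^2\quad\text{for all }\beta\in\mathcal B.\tag{5}$$

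The associated estimate is $\widehat V=W_{\hat b}^+X$. Every local minimizer of $L$ on $\mathcal B$ is $0$-stationary. Our main theorem covers all $\eta$-stationary points, so any solver may be used. One choice is the Frank–Wolfe method, whose nonconvex analysis we borrow from [14].

> **Algorithm 1: SSVH by profile least squares**
>
> Input: $X$, $\Pi$, $\kappa$, a tolerance $\eta>0$, and any $\beta\in\mathcal B$.
>
> 1. Compute the rows $\hat r_i'$ of $P_\beta X$ and the gradient $\nabla L(\beta)=\sum_{i\in S}\langle x_i-\hat r_i,\hat r_i\rangle\,\pi_i/(\pi_i'\beta)$.
> 2. Set $\beta^*_k=1$ if $\partial_kL(\beta)>0$, and $\beta^*_k=\kappa$ otherwise. Let $g=\langle\nabla L(\beta),\beta-\beta^*\rangle$.
> 3. If $g>\eta^2$, replace $\beta$ by $\beta+g(\beta^*-\beta)/(3\kappa^2\|X\|_F^2)$ and return to Step 1.
>
> Output: $\hat b=\beta$ and $\widehat V=W_{\hat b}^+X$.

**Lemma 2.1.** *Algorithm 1 returns an $\eta$-stationary point after at most $3\kappa^2\|X\|_F^4/\eta^4$ updates.*

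## 3 Theoretical Results

**Assumption 3.1.** (a) The vertices are affinely independent, so that $d\ge K-1$. (b) $\mathrm{rank}(\Pi)=K$. (c) $\max_kb_k\le(\kappa/2)\min_kb_k$.

**Assumption 3.2 (Sub-Gaussian noise).** The $\epsilon_i$ are i.i.d., with independent coordinates satisfying $\mathbb Ee^{x\epsilon_{ij}}\le e^{x^2\sigma^2/2}$ for all $x\in\mathbb R$.

This is the noise model used in the proofs of [8]. We normalize $\min_kb_k=1$, so that $b\in\mathcal B$. Our bounds involve three quantities:

$$\rho_0=\|W^+\|,\qquad \rho_1=\sup\{\|T(u)\|:\|J(u)\|_F\le1\},\qquad s=\lambda_{K-1}(\bar R).$$

The first governs the regression error when $b$ is known. The second measures the effect of not knowing $b$. By Theorem 2.2, $\rho_1<\infty$ exactly when the labeled points identify $V$. The third is the signal strength, and it is positive under Assumption 3.1.

We begin with a deterministic statement. For a positive $\beta$, write

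$$a=\beta/b,\qquad D=D_{Wa},\qquad F=H_\beta D^{-1},\qquad Q=(HDH+P)^{-1},\tag{6}$$

and let $G(v)=HD_{Wv}P$.

**Lemma 3.1 (Non-stochastic bound).** *Suppose Assumption 3.1 holds and $\rho_1<\infty$. With suprema over $\beta\in\mathcal B$ and $\|J(v)\|_F\le1$, define*
$$\mathrm{err}_1=\sup|\langle Z,(H_\beta-P_\beta)D^{-1}FJ(v)\rangle|,\quad \mathrm{err}_2=\sup|\langle Z,FQG(v)P_\beta Z\rangle|,\quad \mathrm{err}_3=\sup\|W_\beta^+Z\|.$$
*Every $\eta$-stationary point satisfies $\|J(\hat b/b)\|_F\le\kappa^3(\mathrm{err}_1+\mathrm{err}_2+\eta)$ and*
$$\|\widehat V-V\|\le\kappa^6(\rho_0+\rho_1)(\mathrm{err}_1+\mathrm{err}_2+\eta)+\mathrm{err}_3.$$

**Lemma 3.2 (Noise terms).** *Suppose Assumptions 3.1–3.2 hold and $t\ge1$. With probability at least $1-0.3e^{-t}$,*
$$\mathrm{err}_1\le C\sigma\sqrt{K+t},\qquad \mathrm{err}_2\le \frac{C\sigma^2}{s}\sqrt{(K+t)(d+t)},\qquad \mathrm{err}_3\le C\sigma\rho_0\sqrt{d+t}.$$

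The two lemmas give our main result.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.2 hold, $\rho_1<\infty$, and $t\ge1$. With probability at least $1-e^{-t}$, all $\eta$-stationary points satisfy*

$$\|\widehat V-V\|\le C\sigma\rho_0\sqrt{d+t}+C(\rho_0+\rho_1)\Big[\sigma\sqrt{K+t}\,\Big(1+\frac{\sigma\sqrt{d+t}}{s}\Big)+\eta\Big],\tag{7}$$

*where $C$ depends only on $\kappa$. In particular, if $\eta\le\sigma$ and $\sigma\sqrt{d+t}\le s$, the error is at most $C\sigma(\rho_0\sqrt{d+t}+\rho_1\sqrt{K+t})$.*

The theorem makes no assumption on condition numbers. To compare it with [8], we specialize to well-conditioned problems.

**Assumption 3.3.** There are constants $c_1,c_2,c_3>0$ such that (a) $\lambda_{K-1}(\bar V)\ge c_1\|\bar V\|$, (b) $\lambda_K(\Pi)\ge c_2\|\Pi\|$, and (c) $\|HD_{Wu}W\|_F\ge c_3\sqrt{N/K}\,|u|$ for all $u\in\mathbb R^K$.

**Corollary 3.1.** *Suppose Assumptions 3.1–3.3 hold, $t\ge1$, $\eta\le\sigma$, and $N\ge c_0\sigma^2K(d+t)/\|\bar V\|^2$ for some constant $c_0>0$. With probability at least $1-e^{-t}$, all $\eta$-stationary points satisfy*

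$$\|\widehat V-V\|\le C\sigma\sqrt{K(d+t)/N}.\tag{8}$$

**Weaker conditions than the eigenvector method**: In place of Assumption 3.3(c), Jiang and Ke fix a unit vector $\alpha\in\mathbb R^N$ and assume

$$\lambda_{K-1}(\Sigma(\alpha))\ge\frac{c_4}{\sqrt{KN}},\qquad \Sigma(\alpha)=\frac1N\sum_{i\in S}(H_{\mathbf 1}\alpha)_i\,\frac{\pi_i'b}{\|b\|}\,(w_i-w_*)(w_i-w_*)',\tag{9}$$

where $w_*$ is the mean of the labeled $w_i$.

**Lemma 3.3.** *Under Assumption 3.1, condition (9) implies Assumption 3.3(c) with $c_3=c_4/\kappa$. It also implies $K\le1+\kappa/c_4$.*

With fixed constants, (9) thus fails for every $\alpha$ once $K$ is large. Section 4 shows that Assumption 3.3 has no such restriction.

Assumptions 3.1(c) and 3.3(b) also appear in [8]. Their condition on the vertices is printed as $\|V\|\ge c_1$ and $\lambda_{K-1}(V)\ge c_1\|V\|$. We read the second inequality with $\lambda_{K-1}(\bar V)$ on the left, since the uncentered form admits three collinear vertices. This agrees with their proof, which uses the inequality $\max_\gamma\lambda_K(V+\mathbf 1\gamma')\ge c\|V\|$, and that inequality implies the centered form. With this reading, their assumptions imply ours.

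**Faster rate than the eigenvector method**: Take $d=K$ and $t=\log n$. When $N\gtrsim\sigma^2(K^2+K^{3/2}\log n)$, Theorem 3.1 of [8] bounds the error of their estimator by

$$C\|V\|\,\sigma N^{-1/2}K^{5/4}\sqrt{\log n}\,\big(\sqrt K+\log n\big)^{1/2}.\tag{10}$$

Corollary 3.1 applies throughout this range. Since $\sqrt K+\log n\ge(K+\log n)/\sqrt K$, the bound (8) is smaller than (10) by a factor of order at least $\sqrt{K\log n}$.

**Tightness of the error bound**: We first refine Theorem 3.1 for small noise. Let

$$\mu=\sup\{|u|:\|J(u)\|_F\le1\},\qquad \zeta=\sigma\mu\sqrt{K+t}+\sigma\sqrt{d+t}/s.$$

By Theorem 2.2, $\mu<\infty$ exactly when $b$ is identifiable. In that case, let $\xi$ be a random vector such that $J(\xi)$ is standard Gaussian on the range of $J$, and define

$$\omega=\mathbb E\|T(\xi)\|,\qquad \psi_t=\sigma\big(\rho_0\sqrt{d+t}+\omega+\rho_1\sqrt t\,\big).$$

**Theorem 3.2 (Linear expansion).** *Suppose Assumptions 3.1–3.2 hold, $t\ge1$, and $\zeta\le c$. Let $\hat u$ minimize $\|Z+J(u)\|_F$. With probability at least $1-e^{-t}$, all $0$-stationary points satisfy*
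$$\|\widehat V-V-W^+Z-T(\hat u)\|\le C\zeta\sigma\big(\rho_0\sqrt{d+t}+\rho_1\sqrt{K+t}\big).$$
*If moreover $\epsilon_i\sim N(0,\sigma^2I_d)$ and $\zeta\le c/\sqrt K$, then $\|\widehat V-V\|\le C\psi_t$ with probability at least $1-e^{-t}$.*

Both (8) and $\psi_t$ have matching lower bounds.

**Theorem 3.3 (Lower bounds).** *Let $\epsilon_i\sim N(0,\sigma^2I_d)$, $d\ge K-1$, $t\ge3$, and $\mathrm{rank}(\Pi)=K$. The following hold with an absolute constant $c>0$.*

*(a) Fix $b$ and $\ell>0$. Let $\widetilde V$ be any estimator, which may use $b$ and all $n$ points. There are weights for the unlabeled points and a matrix $V$ with $\ell/2\le\lambda_{K-1}(\bar V)\le\|\bar V\|\le2\ell$ such that*
$$\mathbb P\Big(\|\widetilde V-V\|\ge c\min\big\{\ell,\ \sigma\sqrt{K(d+t)/N}\big\}\Big)>e^{-t}.$$

*(b) Fix $(b,V)$ with $\sigma\mu(K+\sqrt t)\le c$. Let $\mathcal N$ be the set of $(\beta,U)$ with $\|\beta/b-\mathbf 1\|_\infty\le1/3$ and $\|W_\beta U-R\|_F\le15\sigma\sqrt{d+t}$. Every estimator $\widetilde V$ based on $(X,\Pi)$ satisfies*
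$$\sup_{(\beta,U)\in\mathcal N}\mathbb P_{\beta,U}\big(\|\widetilde V-U\|\ge c\psi_t\big)>e^{-t}.$$

By part (a), the rate (8) is optimal in $K$, $d$, $N$, $\sigma$ and $t$ simultaneously. The sample size condition of Corollary 3.1 is also necessary: below it, the minimax error is at least of the order of $\|\bar V\|$. Under Assumption 3.3, not knowing $b$ thus costs only a constant factor.

Part (b) shows that the cost can be unbounded for other labels. Take $K=2$, $d=1$, $V=(1,0)'$ and $b=\mathbf 1$, and let $\pi_i(1)$ take the values $\frac12-h,\frac12,\frac12+h$ equally often. Direct computation from (4) gives
$$\rho_0=\frac{\sqrt3}{2h\sqrt N},\qquad\rho_1=\frac{3/4-2h^2}{h^2\sqrt N}.$$
For small noise, the error is then larger by a factor of order $1/h$ than it would be with $b$ known.

**Remark 1** *(Choice of $\kappa$)*: Let $\kappa_*$ be the least power of two satisfying Assumption 3.1(c), and suppose Theorem 3.2 applies with $\kappa_*$. Compute $0$-stationary points for $\kappa=2,4,8,\dots$, and stop when $\max_k\hat b_k<\kappa\min_k\hat b_k$. By Step 1 of Appendix F, with probability at least $1-e^{-t}$ this happens no later than $\kappa_*$, and the output has zero gradient. It is therefore stationary in $[1,\kappa_*]^K$, and our bounds hold without knowledge of $\kappa_*$.

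## 4 Application to Dirichlet Labels

Dirichlet laws are the usual model for membership vectors. We consider balanced parameters with total mass of constant order, which includes $\mathrm{Dirichlet}(1/K,\dots,1/K)$.

**Theorem 4.1.** *Fix $b$ satisfying Assumption 3.1(c). Let the labels be i.i.d. $\mathrm{Dirichlet}(\gamma_1,\dots,\gamma_K)$, with $1/c_5\le K\gamma_k\le c_5$ for all $k$. If $t\ge1$ and $N\ge CK(\log K+t)$, then Assumption 3.3(b)–(c) holds with probability at least $1-e^{-t}$, where $c_2,c_3$ depend only on $c_5$ and $\kappa$.*

For example, let the labels be independent of the noise, let $d=K$, and let the nonzero singular values of $\bar V$ be of order one. Algorithm 1 with $\eta\le\sigma$ then attains the rate $\sigma\sqrt{K(K+\log n)/N}$ with probability at least $1-2/n$, provided that
$$N\gtrsim K\log n+\sigma^2K(K+\log n).$$

## Appendix A. Preliminaries

### A.1 Exact identities

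We use the notation (6) and put $E=H_\beta R$. Since $Wa=\Pi\beta/\Pi b$, we have $W_\beta=D^{-1}WD_a$. The range of $P_\beta$ is thus the image under $D^{-1}$ of the range of $P$, which gives

$$F=FH,\qquad HDP_\beta=0,\qquad W_\beta^+=D_a^{-1}W^+DP_\beta.\tag{11}$$

For the last identity, multiply $W_\beta W_\beta^+=P_\beta$ on the left by $D_a^{-1}W^+D$.

**Lemma A.1.** *For every positive $\beta$,*

$$W_\beta\big(V+D_a^{-1}T(a)\big)=R-D^{-1}J(a),\tag{12}$$

$$E=FJ(a),\qquad J(a)=HDE,\qquad HP_\beta=-QG(a)P_\beta,\tag{13}$$

$$W_\beta^+X-V=D_a^{-1}T(a)+W_\beta^+D^{-1}J(a)+W_\beta^+Z.\tag{14}$$

*Under Assumption 3.1, also $s\ge\lambda_K(W)\lambda_{K-1}(\bar V)$ and $\|G(v)\|_F\le\|J(v)\|_F/s$ for all $v$.*

*Proof.* By (4), $V+D_a^{-1}T(a)=D_a^{-1}W^+DR$. The left side of (12) is therefore $D^{-1}PDR=R-D^{-1}HDR$, as claimed. Multiplying (12) by $W_\beta^+$ gives (14), and multiplying it by $H_\beta$ gives $E=FJ(a)$.

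From $HDP_\beta=0$ we get $J(a)=HDE$. We also get $HDHP_\beta=-G(a)P_\beta$, whose left side equals $Q^{-1}HP_\beta$. This proves (13).

For $z\in\mathbb R^d$, the relation $W\mathbf 1=\mathbf 1$ gives
$$\|\bar Rz\|=\min_x\|W(Vz-x\mathbf 1)\|\ge\lambda_K(W)\|\bar Vz\|,$$
which is the bound on $s$. The columns of $\bar R$ lie in the range of the projection $P_0=P-\mathbf 1\mathbf 1'/N$, which has rank $K-1$. Hence $\bar R\bar R'\succeq s^2P_0$. Since $G(v)\mathbf 1=HWv=0$, we have $J(v)=G(v)\bar R$ and $G(v)=G(v)P_0$. Thus $\|J(v)\|_F\ge s\|G(v)\|_F$. ∎

### A.2 A uniform bound for linear and quadratic forms

Let $\Theta$ be a subset of the unit ball of an $m$-dimensional normed space, with $m\ge1$. We say that a matrix-valued function on $\Theta$ has *size* $\ell$ if it is bounded by $\ell$ and $\ell$-Lipschitz in the spectral norm. *F-size* is defined in the same way with the Frobenius norm. A product of functions of sizes $\ell_1$ and $\ell_2$ has size $2\ell_1\ell_2$. If one of the two is an F-size, the product has F-size $2\ell_1\ell_2$.

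On $a\in[1/\kappa,\kappa]^K$, with the norm $\|a\|_\infty/\kappa$,

$$D_a^{-1},\ D,\ D^{-1},\ Q,\ P_\beta,\ H_\beta,\ F\ \text{ have size }C,\qquad W_\beta^+\text{ has size }C\rho_0.\tag{15}$$

Indeed, $D_a$, $D$ and $Q^{-1}$ are symmetric, affine in $a$, and have spectrum in $[1/\kappa,\kappa]$. The claim for $P_\beta$ follows from (3), and the claim for $W_\beta^+$ from (11).

**Lemma A.2.** *Suppose Assumption 3.2 holds and $t\ge1$. Let $A_\theta\in\mathbb R^{N\times d}$ and $B_\theta\in\mathbb R^{N\times N}$ have F-size $\ell$, with $\mathrm{tr}(B_\theta)=0$ for all $\theta$. Each of the following holds with probability at least $1-0.1e^{-t}$:*
$$\sup_\theta|\langle Z,A_\theta\rangle|\le C\ell\sigma\sqrt{m+t},\qquad \sup_\theta|\langle Z,B_\theta Z\rangle|\le C\ell\sigma^2\big(\sqrt{d(m+t)}+m+t\big).$$

*Proof.* This is a standard chaining argument. For fixed $A$ and $x>0$, we have $|\langle Z,A\rangle|\le\sigma\|A\|_F\sqrt{2x}$ except with probability $2e^{-x}$.

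For $z=\mathrm{vec}(Z)$ and a fixed matrix $M$, the Hanson–Wright inequality [17, Theorem 1.1] states that
$$|z'Mz-\mathbb Ez'Mz|\le C\sigma^2(\|M\|_F\sqrt x+\|M\|x)$$
except with probability $2e^{-x}$. Take $M=I_d\otimes B$ with $\mathrm{tr}(B)=0$. The mean is $\mathrm{tr}(B)\,\mathbb E\|\epsilon_1\|^2=0$, so on this event $|\langle Z,BZ\rangle|\le C\sigma^2\|B\|_F(\sqrt{dx}+x)$.

For $j\ge0$, choose a $2^{-j}$-net $\Theta_j\subset\Theta$ with at most $(1+2^{j+1})^m\le e^{(j+2)m}$ points, and put $x_j=(j+4)(m+t)$. Apply the pointwise bound with $x=x_0$ at each point of $\Theta_0$. For $j\ge1$, apply it with $x=x_j$ to the increment between each point of $\Theta_j$ and a nearest point of $\Theta_{j-1}$. Such an increment has Frobenius norm at most $2^{1-j}\ell$, and it is trace-free in the quadratic case. The total failure probability is at most
$$\sum_{j\ge0}2e^{(j+2)m-x_j}\le0.1e^{-t}.$$
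Summing the increments over $j$ and using continuity in $\theta$ proves both claims. ∎

## Appendix B. Proof of Theorem 2.2 and Lemma 2.1

*Theorem 2.2.* The equation $W_\beta U=R$ has a solution if and only if $E=0$. By (13), this is equivalent to $J(a)=0$. By (12), the unique solution is then $U=V+D_a^{-1}T(a)$. This proves that each condition is sufficient.

Conversely, suppose $J(u)=0$. For small $x\ne0$, the vector $a=\mathbf 1+xu$ is positive and satisfies $J(a)=0$ and $T(a)=xT(u)$. It gives different vertices if $T(u)\neq0$, and a vector $\beta$ not proportional to $b$ if $u$ is not constant. ∎

*Lemma 2.1.* On $\mathcal B$, the vector $f=\Pi v/\Pi\beta$ satisfies $\|f\|_\infty\le\|v\|_\infty$ and $\partial_vf=-f\circ f$. By (3), $\|\partial_vP_\beta\|\le\|v\|_\infty$. Hence
$$|\partial_vL|\le\|v\|_\infty\|X\|_F^2,\qquad|\partial_v^2L|\le3\|v\|_\infty^2\|X\|_F^2.$$
Put $\Lambda=3\kappa^2\|X\|_F^2$. The step length $g/\Lambda$ is at most one, so the iterates stay in $\mathcal B$. Each update lowers $L$ by at least $g^2/(2\Lambda)>\eta^4/(2\Lambda)$. As $0\le L\le\|X\|_F^2/2$, the bound on the number of updates follows. Finally, $g$ is the maximum of the left side of (5), so the output is $\eta$-stationary. ∎

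## Appendix C. Proof of Lemma 3.1

Take $\beta=\hat b$, so that $a\in[1/\kappa,\kappa]^K$. Note that $P_\beta X=R-E+P_\beta Z$, that $F=H_\beta F$, and that $FR=0$ by (11). Formula (3) gives

$$\begin{aligned}\langle\nabla L(\beta),\beta-b\rangle&=-\langle E+Z,\ F(R-E+P_\beta Z)\rangle\\&=\langle E,D^{-1}E\rangle+\langle Z,(H_\beta-P_\beta)D^{-1}E\rangle-\langle Z,FP_\beta Z\rangle.\end{aligned}$$

The left side is at most $\eta^2$, because $b\in\mathcal B$. Write $x=\|J(a)\|_F$. We bound the three terms on the right using (11) and (13).

- Since $x=\|HDE\|_F\le\kappa\|E\|_F$, the first is at least $\kappa^{-3}x^2$.
- Since $E=FJ(a)$, the second is at most $\mathrm{err}_1\,x$ in absolute value.
- Since $FP_\beta=FHP_\beta=-FQG(a)P_\beta$, the third is at most $\mathrm{err}_2\,x$ in absolute value.

Thus $\kappa^{-3}x^2\le\eta^2+(\mathrm{err}_1+\mathrm{err}_2)x$, which gives the first claim. By (11), $\|W_\beta^+\|\le\kappa^2\rho_0$. Then (14) gives
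$$\|\widehat V-V\|\le(\kappa\rho_1+\kappa^3\rho_0)x+\mathrm{err}_3,$$
and the second claim follows. ∎

## Appendix D. Proof of Lemma 3.2

Give $\mathbb R^K/\ker J$ the norm $\|J(v)\|_F$. On its unit ball, $J(v)$ has F-size $1$. By Lemma A.1, $G(v)$ is well defined there and has F-size $1/s$. Index by $\theta=(a,v)$, with the maximum of the two norms, so that $m\le2K$.

By (15), the matrix $(H_\beta-P_\beta)D^{-1}FJ(v)$ has F-size $C$, and $FQG(v)P_\beta$ has F-size $C/s$. The latter has trace zero because $P_\beta F=0$. Lemma A.2 and $K\le d+1$ give the bounds on $\mathrm{err}_1$ and $\mathrm{err}_2$.

Next, $\mathrm{err}_3$ is the supremum of $\langle Z,(W_\beta^+)'yz'\rangle$ over $\beta$ and over $y\in\mathbb R^K$, $z\in\mathbb R^d$ in the Euclidean unit balls. This family has F-size $C\rho_0$, with $m=2K+d$. A third use of Lemma A.2 completes the proof. ∎

## Appendix E. Proof of Theorem 3.1, Corollary 3.1 and Lemma 3.3

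*Theorem 3.1.* Substitute Lemma 3.2 into Lemma 3.1. The last assertion uses $K\le d+1$. ∎

*Corollary 3.1.* We have $\lambda_K(W)\ge\lambda_K(\Pi)/\kappa$ and $\|W\|\le\kappa\|\Pi\|$. Also $\|\Pi\|\ge\sqrt{N/K}$, because $\Pi\mathbf 1=\mathbf 1$. Together with Lemma A.1, these give
$$\rho_0\le C\sqrt{K/N},\qquad\rho_0\|W\|\le C,\qquad s\ge c\sqrt{N/K}\,\|\bar V\|.$$
The matrices $HD_{Wu}W$ and $W^+D_{Wu}W-D_u$ both annihilate $\mathbf 1$. Both are unchanged when a constant is added to $u$. Therefore
$$\|J(u)\|_F=\|HD_{Wu}W\bar V\|_F\ge c_3\lambda_{K-1}(\bar V)\sqrt{N/K}\,|u|,$$
$$\|T(u)\|=\|(W^+D_{Wu}W-D_u)\bar V\|\le(\rho_0\|W\|+1)\|\bar V\|\,|u|.$$
Hence $\rho_1\le C\sqrt{K/N}$. The condition on $N$ gives $\sigma\sqrt{d+t}\le Cs$, and (7) reduces to (8). ∎

*Lemma 3.3.* Let $y=D_{\Pi b}H_{\mathbf 1}\alpha/\|b\|$. Then $\|y\|\le\kappa/\sqrt K$ and $W'y=D_b\Pi'H_{\mathbf 1}\alpha/\|b\|=0$. It follows that $Hy=y$ and $\mathbf 1'y=0$. Hence $N\Sigma(\alpha)=W'D_yW$ and $\Sigma(\alpha)\mathbf 1=0$.

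Since $y'HD_{Wu}W=Nu'\Sigma(\alpha)$, condition (9) gives
$$\|HD_{Wu}W\|_F\ge\frac{N\|\Sigma(\alpha)u\|}{\|y\|}\ge\frac{c_4}{\kappa}\sqrt N\,|u|.$$
This proves the first claim. The nuclear norm of $W'D_yW$ is at most $\sum_i|y_i|\le\kappa\sqrt{N/K}$. By (9), it is at least $(K-1)c_4\sqrt{N/K}$. This proves the second. ∎

## Appendix F. Proof of Theorem 3.2

Work on the event of Lemma 3.2, and let $\hat b$ be $0$-stationary.

*Step 1: The gradient vanishes.* Let $a$ be $\hat b/b$ divided by the average of its largest and smallest entries. Put $\beta=b\circ a$, which is a multiple of $\hat b$ and yields the same $\widehat V$. Lemmas 3.1–3.2 give

$$\|J(a)\|_F\le\Delta:=C\sigma\sqrt{K+t},\qquad\|a-\mathbf 1\|_\infty=|a|\le\delta:=\mu\Delta\le C\zeta.\tag{16}$$

For $c$ small, $\delta\le1/4$. Then $\max_k\hat b_k/\min_k\hat b_k\le\frac53\cdot\frac\kappa2<\kappa$, so some multiple of $\hat b$ lies in the interior of $\mathcal B$. The linear function $\langle\nabla L(\hat b),\cdot\rangle$ vanishes at that multiple, and it is nonnegative on $\mathcal B$ by (5). It is therefore zero. By scale invariance, $\nabla L(\beta)=0$.

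*Step 2: Linearizing the first-order condition.* Apply (3) in the direction $b\circ v$. This gives
$$0=\langle Z+E,\ FD_{Wv}(R-E+P_\beta Z)\rangle.$$
Since $FD_{Wv}R=FJ(v)$ and $E=FJ(a)$, we obtain

$$\langle Z+FJ(a),FJ(v)\rangle=\langle E,FD_{Wv}E\rangle+\langle Z,A\rangle-\langle Z,BZ\rangle,\tag{17}$$

where $A=FD_{Wv}E-P_\beta D_{Wv}F'E$ and $B=FD_{Wv}P_\beta$. The matrix $B$ is trace-free. Inserting $P+H$ before $P_\beta$ and using (11) and (13) gives
$$B=F\big(G(v)-D_{Wv}QG(a)\big)P_\beta.$$

Define the norm $\|v\|_\star=\max\{\|v\|_\infty/\mu,\|J(v)\|_F\}$. Regard all these matrices as functions of $(y,v)$, where $a=\mathbf 1+\Delta y$ and $\|y\|_\star,\|v\|_\star\le1$. This index set is deterministic, has dimension $2K$, and by (16) covers the vector $a$ of Step 1.

Up to constants, the sizes on this set are as follows. The matrix $D_{Wv}$ has size $\mu$. The matrix $F-H$ has size $\delta$, by (15) and because $F=H$ at $a=\mathbf 1$. The matrices $J(v)$, $E$, $G(v)$ and $G(a)$ have F-sizes $1$, $\Delta$, $1/s$ and $\Delta/s$. Hence $(F-H)J(v)$ and $A$ have F-size $C\delta$, and $B$ has F-size $C/s$.

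By Lemma A.2, outside an event of probability $0.3e^{-t}$, the three quantities
$$|\langle Z,(F-H)J(v)\rangle|,\qquad|\langle Z,A\rangle|,\qquad|\langle Z,BZ\rangle|$$
are uniformly at most $C\zeta\Delta$. Since $HJ=J$, we also have the deterministic bound
$$|\langle FJ(a),FJ(v)\rangle-\langle J(a),J(v)\rangle|+|\langle E,FD_{Wv}E\rangle|\le C\delta\Delta.$$
So (17) yields $|\langle Z+J(a),J(v)\rangle|\le C\zeta\Delta$ whenever $\|v\|_\star\le1$.

By the definition of $\mu$, every unit vector in the range of $J$ equals $J(v)$ for such a $v$. The projection of $Z$ on that range is $-J(\hat u)$. We conclude that
$$\|J(a)-J(\hat u)\|_F\le C\zeta\Delta.$$

*Step 3: The vertices.* We treat the three terms of (14). First,
$$\|D_a^{-1}T(a)-T(\hat u)\|\le2\delta\|T(a)\|+\|T(a-\hat u)\|\le C\zeta\rho_1\Delta.$$
Second, $W^+J(a)=0$, so (15) gives
$$\|W_\beta^+D^{-1}J(a)\|=\|(W_\beta^+D^{-1}-W^+)J(a)\|\le C\delta\rho_0\Delta.$$
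Third, $W_\beta^+-W^+$ has size $C\delta\rho_0$ on the index set of Step 2. The argument used for $\mathrm{err}_3$ gives
$$\|(W_\beta^+-W^+)Z\|\le C\delta\sigma\rho_0\sqrt{d+t}$$
except with probability $0.1e^{-t}$. This proves the expansion, with total failure probability at most $0.7e^{-t}$.

For Gaussian noise, $T(\hat u)$ has the law of $\sigma T(\xi)$, and $\|T(\xi)\|$ is a $\rho_1$-Lipschitz function of $J(\xi)$. Gaussian concentration gives
$$\|T(\hat u)\|\le\sigma\big(\omega+\rho_1\sqrt{2(t+3)}\big)$$
except with probability $e^{-t-3}$. Also $\|W^+Z\|\le\mathrm{err}_3$. Finally, $\zeta\le c/\sqrt K$ implies $\zeta\sqrt{K+t}\le C\sqrt t$, so the remainder is at most $C\psi_t$. ∎

## Appendix G. Proof of Theorem 3.3

We use two standard testing bounds [19, Chapter 2]. For two laws with Kullback–Leibler divergence at most $x$, every test has maximal error probability at least $e^{-x}/4$. For $M$ laws with pairwise divergences at most $x$, it is at least $1-(x+\log2)/\log M$. Note that $e^{-t/2}/4>e^{-t}$ for $t\ge3$.

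**Lemma G.1.** *Let $Y\sim N(\theta,\tau^2I_d)$, $t\ge3$, and $0<h\le\tau\sqrt{d+t}$. For every estimator, there is $\theta$ with $\|\theta\|\le h$ at which the error is at least $h/32$ with probability exceeding $e^{-t}$.*

*Proof.* If $d\le t$, use two points at distance $h/2$, whose divergence is at most $t/2$. If $d>t$, a volume argument gives $2^d$ points in the ball of radius $h/8$ that are $h/16$-separated. Their divergences are at most $d/16$, so the testing error exceeds $1/2$. ∎

Consider the family $V+y\theta'$, where $y$ is a fixed unit vector and $b$ is known. The labeled data then have a sufficient statistic of the form in Lemma G.1, with $\tau=\sigma/\|Wy\|$.

*Part (a).* Start from a matrix $V$ for which the $K-1$ nonzero singular values of $\bar V$ equal $\ell$. Since $\|W\|_F^2\le N$, some $k$ has $\|We_k\|^2\le N/K$. Take $y=e_k$ and $h=\min\{\ell/2,\sigma\sqrt{K(d+t)/N}\}$. By Weyl's inequality, every $V+e_k\theta'$ with $\|\theta\|\le h$ lies in the stated class. Place all unlabeled points at a vertex other than the $k$th, so that their law does not depend on $\theta$. Lemma G.1 gives the claim.

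*Part (b).* It suffices to treat the three terms of $\psi_t$ separately.

**The term $\sigma\rho_0\sqrt{d+t}$.** Choose $y$ with $\|Wy\|=1/\rho_0$, and apply Lemma G.1 with $h=\sigma\rho_0\sqrt{d+t}$. These parameters lie in $\mathcal N$.

For the other two terms, we associate with a small vector $u$ the parameters
$$a=\mathbf 1+u,\qquad\beta=b\circ a,\qquad U_u=V+D_a^{-1}T(u).$$
By (12), the mean of $X$ under $(\beta,U_u)$ is $R-D^{-1}J(u)$.

**The term $\sigma\rho_1\sqrt t$.** Choose $u$ with $\|J(u)\|_F=\sigma\sqrt t/2$ and $\|T(u)\|=\rho_1\sigma\sqrt t/2$. After adding a constant to $u$, we have $\|u\|_\infty\le\mu\sigma\sqrt t/2\le1/3$. The means under $(b,V)$ and $(\beta,U_u)$ differ by at most $\sigma\sqrt t$ in Frobenius norm. So both lie in $\mathcal N$, and their divergence is at most $t/2$. Since $\|U_u-V\|\ge\frac38\sigma\rho_1\sqrt t$, the two-point bound applies.

**The term $\sigma\omega$.** We may assume $\omega>0$. Use the prior $u=\sigma\xi$, with the additive constant in $\xi$ chosen so that $\|\xi\|_\infty=|\xi|$.

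Jensen's inequality, applied along a direction attaining $\rho_1$, gives $\omega\ge\sqrt{2/\pi}\,\rho_1$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|T(\xi)\|\le\rho_1^2$. By the Paley–Zygmund inequality,
$$\mathbb P(\|T(\xi)\|>\omega/2)\ge\frac1{4(1+\pi/2)}>0.09.$$

Consider first the linear model $X=R-J(u)+Z$. The posterior law of $J(u)$ is Gaussian, with covariance $\sigma^2/2$ times the identity on the range of $J$. By Anderson's inequality [1], translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Hence, for any estimator,
$$\mathbb P\big(\|\widetilde V-V-T(u)\|>\sigma\omega/\sqrt8\big)>0.09.$$

Let $\mathcal G$ be the event that $\|J(\xi)\|_F\le10\sqrt K$ and $\|T(\xi)\|\le100\omega$. By Markov's inequality, $\mathbb P(\mathcal G)\ge0.98$. On $\mathcal G$ we have $\|u\|_\infty\le10\sigma\mu\sqrt K$. For $c$ small enough, it follows that $(\beta,U_u)\in\mathcal N$ and
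$$\|(D^{-1}-I)J(u)\|_F\le200\sigma^2\mu K\le0.01\sigma,\qquad\|U_u-V-T(u)\|\le0.1\sigma\omega.$$
By the first inequality, the true and linear models are within total variation distance $0.01$ for each such $u$.

In the true model, the event that $\mathcal G$ occurs and $\|\widetilde V-U_u\|\ge\sigma\omega/4$ therefore has probability at least $0.09-0.02-0.01>e^{-3}$ under the prior. Some $u$ in $\mathcal G$ has at least this error probability. ∎

## Appendix H. Proof of Theorem 4.1

We use the matrix Chernoff inequality [18, Theorem 1.1] in the following form. Take independent positive semidefinite $m\times m$ matrices of norm at most $2$, and suppose the expectation of their sum has spectrum in $[\nu_1,\nu_2]$. Then the sum has spectrum in $[\nu_1/2,2\nu_2]$ with probability at least $1-2me^{-\nu_1/16}$.

Let $\gamma_0=\sum_k\gamma_k$. All eigenvalues of
$$\mathbb E\pi\pi'=\frac{\gamma\gamma'+D_\gamma}{\gamma_0(\gamma_0+1)}$$
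lie in $[c/K,C/K]$. The Chernoff inequality gives Assumption 3.3(b) with probability at least $1-e^{-t}/2$. By (2), the eigenvalues of $\mathbb Eww'$ also lie in $[c/K,C/K]$.

For Assumption 3.3(c), we may take $u\perp\mathbf 1$. For $A\in\mathbb R^{K\times K}$, define $q_w(u,A)=\|(w'u)w-Aw\|^2$. Then

$$\|HD_{Wu}W\|_F^2=\min_A\sum_{i\in S}q_{w_i}(u,A).\tag{18}$$

Fix $k$ and write $\pi=\tau e_k+(1-\tau)p$ with $p(k)=0$. The variable $\tau\sim\mathrm{Beta}(\gamma_k,\gamma_0-\gamma_k)$ is independent of $p$. Since $\gamma_k\asymp1/K$ and $\gamma_0-\gamma_k\in[1/(2c_5),c_5]$, its density is at least $c/K$ on $[1/4,3/4]$. We have
$$w=ze_k+(1-z)\tilde p,\qquad\tilde p=\frac{b\circ p}{b'p},\qquad z=\frac{\tau b_k}{\tau b_k+(1-\tau)b'p}.$$
Because $dz/d\tau\in[1/\kappa,\kappa]$, the conditional density of $z$ given $p$ is at least $c/K$ on an interval of length $1/(2\kappa)$.

Given $p$, the $k$th coordinate of $(w'u)w-Aw$ is a quadratic polynomial in $z$ with leading coefficient $u_k-\tilde p'u$. The square of a monic quadratic has integral at least $h^5/180$ over any interval of length $h$. This coordinate therefore has second moment at least
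$$\frac cK\,\mathbb E(u_k-\tilde p'u)^2\ge\frac cK\,\mathbb E(u_k-w'u)^2,$$
where we used $u_k-w'u=(1-z)(u_k-\tilde p'u)$. Summing over $k$ and using $u\perp\mathbf 1$ gives $\mathbb Eq_w\ge c\|u\|^2/K$. Moreover,
$$c\|A\|_F^2/K\le\mathbb E\|Aw\|^2\le2\mathbb Eq_w+2\mathbb E(w'u)^2\le C\,\mathbb Eq_w.$$
Thus $\mathbb Eq_w\ge c(\|u\|^2+\|A\|_F^2)/K$.

Each $q_w$ is a positive semidefinite quadratic form of norm at most $2$ on a space of dimension at most $2K^2$. By the Chernoff inequality, with probability at least $1-e^{-t}/2$,
$$\sum_{i\in S}q_{w_i}(u,A)\ge c(N/K)\|u\|^2\quad\text{for all }u\perp\mathbf 1\text{ and all }A.$$
Since $\|u\|\ge|u|$, identity (18) gives Assumption 3.3(c). ∎

## Appendix I. Limitations and Future Extensions

Under Assumption 3.3, our rate is optimal at every noise level at which the error can be small relative to the simplex. For general labels, Theorem 3.1 holds at all noise levels, but we match the local lower bound only when $\zeta\le c/\sqrt K$. That lower bound concerns estimators that use the labeled points alone. Unlabeled points may help if their weights satisfy further assumptions.

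Unlike the estimator of [8], ours is iterative. We have not optimized its iteration count or the dependence of the constants on $\kappa$, and we have not tested it numerically. Spectral embeddings of networks and text also have dependent noise, so carrying these rates over to those models needs a replacement for Lemma 3.2. Lemma 3.1 is deterministic and applies to them unchanged.
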